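\documentclass[12pt]{article}
\usepackage{latexsym,amsfonts,amssymb,amsmath}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{exa}[thm]{Example}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{\bf On the time-averaged concentration of infinitely divisible distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent For a real L\'evy process $X$ with $0<\Var(X_1)<\infty$ and for $q>0$, put $A_X(q)=\int_0^\infty qe^{-qt}P\{|X_t-E[X_t]|\le\sqrt{\Var(X_t)}\}dt$. Let $Z$ be a standard normal random variable. We prove that $A_X(q)\ge P\{|Z|\le1\}\approx0.6827$ for every $q>0$ in each of three cases: the jumps of $X$ all have the same sign, the L\'evy measure is symmetric, or the Gaussian part carries at least half of the variance. In these cases equality holds only for Brownian motion with drift. Thus the $68\%$ lower bound, which fails for some Poisson, symmetric Poisson and negative binomial distributions, is true for each of these families on exponential average. We then show that the corresponding inequality for the Poisson process fails, for small $q$, at every radius below one standard deviation, and that the assumption on $X$ cannot be dropped: certain differences of two Poisson processes with nearly equal rates violate the inequality.
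\end{abstract}

\section{Introduction}

Every infinitely divisible distribution on $\mathbb{R}$ belongs to a one-parameter family, formed by its convolution powers. These are the distributions of a L\'evy process at the times $t>0$ (cf. \cite{S}). The parameter of the Poisson distribution and the shape parameters of the Gamma and negative binomial distributions are all time parameters in this sense. This paper concerns an inequality that can fail for single members of such a family and yet hold for the family on average.

Let $Y$ have finite variance and let $Z$ be a standard normal random variable. The inequality is
\begin{equation}\label{var}
P\left\{|Y-E[Y]|\le\sqrt{\Var(Y)}\right\}\ge P\{|Z|\le1\}\approx0.6827.
\end{equation}
Sun, Hu and Sun proved it for the Gamma distribution in \cite{S1} and for a number of other continuous families in \cite{S2}. They also found that it fails for some Poisson and negative binomial distributions, and proposed, on numerical evidence, to repair it by widening the interval. Zhang, Hu and Sun \cite{ZHS} measured the failure. They showed that the left side of (\ref{var}) is bounded away from zero on the infinitely divisible distributions, and that its infimum is $1.5e^{-1}\approx0.55182$ on the Poisson family and approximately $0.46576$ on the symmetric Poisson family.

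In both of these families the left side of (\ref{var}) is a discontinuous function of the parameter, and the computations in \cite{ZHS} show it moving back and forth across its limit $P\{|Z|\le1\}$. We ask whether the excesses outweigh the deficits. The answer depends on how the average is taken. For the uniform average it is negative.

\begin{exa}\label{exa}
Let $X$ be the difference of two independent Poisson processes of rate $\frac12$. For $t<1$ we have $P\{|X_t|\le\sqrt t\}=P\{X_t=0\}=e^{-t}I_0(t)$, where $I_j$ denotes the modified Bessel function. This is the derivative of $te^{-t}(I_0(t)+I_1(t))$. Hence
$$
\int_0^1P\left\{|X_t-E[X_t]|\le\sqrt{\Var(X_t)}\right\}dt=\frac{I_0(1)+I_1(1)}{e}\approx0.67367<P\{|Z|\le1\}.
$$
\end{exa}

Exponential averages behave much better. Let $\mathcal{L}$ be the set of real L\'evy processes $X$ with $0<\Var(X_1)<\infty$. For $X\in\mathcal{L}$, write $m=E[X_1]$ and $\sigma^2=\Var(X_1)$, and denote by $\nu$ the L\'evy measure and by $\sigma_0^2$ the variance of the Gaussian part of $X_1$. For $q,c>0$, define
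$$
A_X(q,c):=\int_0^\infty qe^{-qt}P\left\{|X_t-E[X_t]|\le c\sqrt{\Var(X_t)}\right\}dt,\qquad A_X(q):=A_X(q,1).
$$
Equivalently, $A_X(q)=P\{|X_\tau-m\tau|\le\sigma\sqrt\tau\}$, where $\tau$ is an independent exponential time of rate $q$. The centering and the scaling depend on $\tau$, so this is not the left side of (\ref{var}) for $Y=X_\tau$. If $\nu=0$, then $A_X(q)=P\{|Z|\le1\}$ for all $q$. For every $X\in\mathcal{L}$, the central limit theorem gives $A_X(q)\to P\{|Z|\le1\}$ as $q\downarrow0$.

Our main result is that
\begin{equation}\label{main}
A_X(q)>P\{|Z|\le1\}\quad\text{for all }q>0
\end{equation}
whenever $X\in\mathcal{L}$, $\nu\ne0$, and one of the following conditions holds:
\begin{itemize}
\item[(a)] $\nu$ is concentrated on $(0,\infty)$ or on $(-\infty,0)$ (Theorem \ref{one});
\item[(b)] $\nu$ is symmetric (Theorem \ref{sym});
\item[(c)] $\sigma_0^2\ge\sigma^2/2$ (Theorem \ref{gauss}).
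\end{itemize}
For each such process, therefore, $\inf_{q>0}A_X(q)=P\{|Z|\le1\}$. No density, unimodality or higher moment is assumed. Conditions (a) and (b) cover every nonnegative and every symmetric infinitely divisible distribution with finite positive variance, including the four families studied in \cite{ZHS}. By Bernstein's theorem, the weight $qe^{-qt}$ in (\ref{main}) can be replaced by any completely monotone probability density on $(0,\infty)$.

In Section 2, we derive an integral formula for $A_X(q,c)$. Section 3 treats conditions (a) and (b), and Section 4 treats condition (c). In Section 5, we show that (\ref{main}) has no analogue at any radius $c<1$ for the Poisson process (Proposition \ref{radius}), and that it is false for some $X\in\mathcal{L}$ (Theorem \ref{counter}). Each of the counterexamples in Theorem \ref{counter} is the independent sum of a process satisfying (a) and a process satisfying (b). Two elementary lemmas are proved in the Appendix.

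Averaging an oscillating probability over a parameter is a familiar way to assess confidence intervals; see Agresti and Coull \cite{AC} for numerical averages, and Brown, Cai and DasGupta \cite{BCD} for expansions that separate the oscillation from the systematic bias. Time integrals of the absolute error in the central limit theorem for L\'evy processes are studied in \cite{BGM}. We know of no earlier result that determines the sign of $A_X(q)-P\{|Z|\le1\}$ for all $q$ in a family where (\ref{var}) fails. The proof under (a) borrows three ideas. We move a contour to a curve on which a holomorphic function is real, as Kwa\'snicki \cite{K} does for processes with completely monotone jumps. The curve is constructed as in Biane's work \cite{B} on free convolution with a semicircle law, and the derivative bound (\ref{slope}) below is also known in that setting. Finally, we use a single-crossing comparison of the kind found in \cite{KN}.

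The value of $\inf\{A_X(q):X\in\mathcal{L},\,q>0\}$ remains open, and we do not know whether uniform averages satisfy the normal bound under (a). In what follows, $\Phi$ is the distribution function of $Z$, complex powers are principal values, and $C$ is a positive constant that may change from line to line.

\section{An integral formula for $A_X(q,c)$}

Replacing $X_t$ by $\sqrt{2q}\,\sigma^{-1}(X_{t/(2q)}-mt/(2q))$ does not affect conditions (a)--(c), and reduces the study of $A_X(q,c)$ to the case
\begin{equation}\label{norm}
m=0,\qquad\sigma=1,\qquad q=\tfrac12.
\end{equation}
We assume (\ref{norm}) in this section and in the proofs of Sections 3 and 4. Then $\rho(dy):=\sigma_0^2\delta_0(dy)+y^2\nu(dy)$ is a probability measure. Define the entire function
$$
g(\zeta):=2\int_0^1(1-u)e^{-\zeta u}du=\frac{2(e^{-\zeta}-1+\zeta)}{\zeta^2},
$$
and, for $s>0$,
\begin{equation}\label{W}
W(s):=\int_{\mathbb{R}}g\left(\frac{iy}{\sqrt s}\right)\rho(dy),\qquad F(s):=s+W(s).
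\end{equation}
The L\'evy--Khintchine formula (cf. \cite{S}) becomes $E[e^{-i\xi X_t}]=\exp\{-t\xi^2W(\xi^{-2})/2\}$ for $\xi>0$. For real $x\ne0$,
\begin{equation}\label{gix}
g(ix)=\frac{2(1-\cos x)}{x^2}-i\,\frac{2(x-\sin x)}{x^2}.
\end{equation}
Hence $0\le\re W(s)\le1$, and $\re W(s)<1$ if $\nu\ne0$. We will need two finer properties, which are proved in the Appendix.

\begin{lem}\label{disc}
For $s>0$, we have $|W(s)-\frac13|\le\frac23$. Moreover, the function $s\mapsto s(1-\re W(s))$ is nondecreasing on $(0,\infty)$.
\end{lem}

For $z\in\mathbb{C}\setminus(-\infty,0]$, define
$$
h_c(z):=\frac{c}{\sqrt{2\pi}}z^{-3/2}e^{-c^2/(2z)},\qquad h:=h_1.
$$
The function $h_c$ is strictly increasing on $(0,c^2/3]$ and strictly decreasing on $[c^2/3,\infty)$, and
\begin{equation}\label{tail}
\int_u^\infty h_c(z)dz=P\left\{|Z|\le\frac{c}{\sqrt u}\right\},\qquad u>0.
\end{equation}

\begin{pro}\label{formula}
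Under (\ref{norm}), for every $c>0$,
\begin{equation}\label{A}
A_X(q,c)=\int_0^\infty\re h_c(F(s))ds,
\end{equation}
and the integral converges absolutely. The value of $A_X(q,c)$ is unchanged if $\le$ is replaced by $<$ in its definition.
\end{pro}

\noindent Proof.\ \ If $\re z\ge s>0$, then
\begin{equation}\label{dom}
|h_c(z)|\le\frac{c}{\sqrt{2\pi}}|z|^{-3/2}e^{-c^2s/(2|z|^2)}\le C\min\{s^{-3/4},s^{-3/2}\},
\end{equation}
where $C$ is uniform for $c$ in compact subsets of $(0,\infty)$. Since $\re F(s)\ge s$, the integral in (\ref{A}) converges absolutely and is continuous in $c$.

Take $X$, $\tau$ and $Z$ independent, and let $\varepsilon>0$. Fourier inversion gives
$$
P\{|X_t+\varepsilon Z|\le c\sqrt t\}=\frac2\pi\int_0^\infty\frac{\sin(c\xi\sqrt t)}{\xi}e^{-\varepsilon^2\xi^2/2}\re e^{-t\xi^2W(\xi^{-2})/2}d\xi.
$$
We integrate against $\frac12e^{-t/2}dt$. Fubini's theorem applies since $|\sin(c\xi\sqrt t)|\le c\xi\sqrt t$. With $p=1+\xi^2W(\xi^{-2})=\xi^2F(\xi^{-2})$, we have $\re p\ge1$ and
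$$
\frac12\int_0^\infty\sin(c\xi\sqrt t)e^{-pt/2}dt=\sqrt{\frac\pi2}\,c\xi p^{-3/2}e^{-c^2\xi^2/(2p)}=\frac{\pi}{\xi^2}h_c(F(\xi^{-2})).
$$
The substitution $s=\xi^{-2}$ yields
$$
P\{|X_\tau+\varepsilon Z|\le c\sqrt\tau\}=\int_0^\infty e^{-\varepsilon^2/(2s)}\re h_c(F(s))ds.
$$
Letting $\varepsilon\downarrow0$, we find that the integral in (\ref{A}) equals $P\{U<c\}+\frac12P\{U=c\}$, where $U=|X_\tau|/\sqrt\tau$. As the integral is continuous in $c$, the variable $U$ has no atom in $(0,\infty)$. Both assertions follow.\hfill$\Box$

\section{One-sided jumps and symmetric jumps}

\subsection{One-sided jumps}

\begin{thm}\label{one}
Let $X\in\mathcal{L}$. Suppose that $\nu\ne0$ and that $\nu$ is concentrated on $(0,\infty)$ or on $(-\infty,0)$. Then $A_X(q)>P\{|Z|\le1\}$ for every $q>0$.
\end{thm}

By (\ref{tail}) and (\ref{A}), we have to compare the integrals of $\re h(F(s))$ and $h(s+1)$. The first integrand can oscillate and take large negative values, so a pointwise comparison is not available. It is available for the auxiliary function
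$$
k(z):=(z+5)^{-8},
$$
and we will transfer it from $k$ to $h$ after a change of contour. The next lemma, proved in the Appendix, contains all that we need about $k$.

\begin{lem}\label{k}
{\rm(i)} For $s>0$, we have $\re k(F(s))\ge k(s+1)$.

\noindent{\rm(ii)} The ratio $h'/k'$ is nonpositive on $(0,\frac13]$, and is positive and strictly increasing on $(\frac13,\infty)$.
\end{lem}

\noindent Proof of Theorem \ref{one}.\ \ Replacing $X$ by $-X$ if necessary, we assume that $\rho$ is concentrated on $[0,\infty)$. Since $\nu\ne0$, some compact interval $K\subset(0,\infty)$ has $\rho(K)>0$.

\medskip
\noindent{\it Step 1: Extension to the upper half-plane.} On $\{\re\zeta\ge0\}$ we have $|g|\le1$, and $\zeta g(\zeta)\to2$ as $|\zeta|\to\infty$. By (\ref{gix}) and the positivity of $g$ on $[0,\infty)$, the inequalities $\re g\ge0$ and $\im g\le0$ hold on the boundary of the first quadrant. By the maximum principle, they hold in the whole quadrant.

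If $\im s\ge0$ and $s\ne0$, then $i/\sqrt s$ lies in the closed first quadrant. Thus (\ref{W}), together with $W(0):=\rho(\{0\})$, defines $W$ and $F$ as continuous functions on $\{\im s\ge0\}$ that are holomorphic in the interior. They are real on $(-\infty,0)$ and continue holomorphically across this half-line. We have
\begin{equation}\label{Wb}
|W|\le1,\qquad\re W\ge0,\qquad\im W\le0.
\end{equation}
Moreover, for small $|s|$,
$$
\sqrt2\,|W(s)|\ge\re W(s)-\im W(s)\ge\int_K\left|g\left(\frac{iy}{\sqrt s}\right)\right|\rho(dy)\ge C|s|^{1/2}.
$$
Hence
\begin{equation}\label{small}
|F(s)|\ge C|s|^{1/2}\quad\text{for small }|s|.
\end{equation}

\medskip
\noindent{\it Step 2: A curve on which $F$ is real.} For $u>0$, set $\omega(u)=-\im W(u)/\pi$. By (\ref{gix}), $\omega$ is bounded, continuous and strictly positive, and $\omega(u)\ge C\sqrt u$ for small $u$. The Poisson integral formula for the bounded harmonic function $\im W$ gives, for $y>0$,
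$$
-\im W(x+iy)=yJ(x,y),\qquad J(x,y):=\int_0^\infty\frac{\omega(u)du}{(u-x)^2+y^2}.
$$
Thus
\begin{equation}\label{imF}
\im F(x+iy)=y(1-J(x,y)).
\end{equation}

We have $\partial_yJ<0$ and $J\le1/y$ for $y>0$. Further, $J(x,0)=\infty$ for $x\ge0$, while on $(-\infty,0)$ the function $J(x,0)$ increases continuously and strictly from $0$ to $\infty$. Let $x_*<0$ be the solution of $J(x_*,0)=1$. For each $x>x_*$ there is a unique $v(x)\in(0,1]$ such that $J(x,v(x))=1$. By the implicit function theorem, $v$ is smooth. Since $J(x_*,y)<1$ for every $y>0$, we have $v(x)\to0$ as $x\downarrow x_*$. By (\ref{imF}), the function
$$
z(x):=F(x+iv(x)),\qquad x>x_*,
$$
is real, and $z(x)\to F(x_*)$ as $x\downarrow x_*$.

The function $-W$ maps the open upper half-plane into itself. Being bounded, it is not an automorphism. The Schwarz--Pick lemma therefore gives $|W'(x+iy)|<J(x,y)$. At the point $x+iv(x)$ this says that $|F'-1|<1$, or equivalently $\re(1/F')>\frac12$. Taking real parts in $z'(x)/F'=1+iv'(x)$, we get
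\begin{equation}\label{slope}
0<z'(x)<2,\qquad x>x_*.
\end{equation}

Set $z_0=z(0)$. For $x_*<x<0$, (\ref{imF}) gives $F'(x)=1-J(x,0)<0$. As $F(0)\ge0$, we obtain
\begin{equation}\label{left}
0<F(x)<F(x_*)<z(x)<z_0,\qquad x_*<x<0.
\end{equation}
On the curve, $\im W\ne0$, so that $0\le\re W<1$ by (\ref{Wb}). Hence
\begin{equation}\label{right}
z_0<z(x)\quad\text{and}\quad x\le z(x)<x+1,\qquad x>0.
\end{equation}

\medskip
\noindent{\it Step 3: Change of contour.} Let $\Omega=\{x+iy:x>x_*,\ 0<y<v(x)\}$. By (\ref{Wb}), $\re F(s)\ge\re s$. Together with (\ref{left}), this shows that $\re F\ge0$ on the boundary of the bounded set $\Omega\cap\{\re s<0\}$. By the minimum principle, $\re F\ge0$ on that set, and hence on all of $\overline\Omega$. Also, $F$ has no zero in $\overline\Omega\setminus\{0\}$: we have $\im F<0$ in $\Omega$ and $\re F>0$ on $\partial\Omega\setminus\{0\}$.

Let $\phi$ be a real linear combination of $h$ and $k$. Then $|\phi(z)|\le C|z|^{-3/2}$ for $\re z\ge0$. Apply Cauchy's theorem to $\phi\circ F$ on
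$$
\{s\in\Omega:x_*+\varepsilon<\re s<R,\ |s|>\varepsilon\}.
$$
By (\ref{small}), the semicircle $|s|=\varepsilon$ contributes $O(\varepsilon^{1/4})$. The two vertical sides contribute $O(v(x_*+\varepsilon))$ and $O(R^{-3/2})$. We take real parts and let $\varepsilon\downarrow0$ and $R\to\infty$. Since $\phi\circ F$ is real on the curve, we get
\begin{equation}\label{contour}
\int_0^\infty\re\phi(F(s))ds=\int_{x_*}^0[\phi(z(x))-\phi(F(x))]dx+\int_0^\infty\phi(z(x))dx.
\end{equation}

\medskip
\noindent{\it Step 4: Comparison.} We distinguish two cases.

\noindent(i) Suppose $z_0>\frac13$. Set $\lambda=h'(z_0)/k'(z_0)>0$ and $\phi=h-\lambda k$. We have $\phi'=k'(h'/k'-\lambda)$ and $k'<0$. By Lemma \ref{k}(ii), $\phi$ is strictly increasing on $(0,z_0]$ and strictly decreasing on $[z_0,\infty)$. Hence the first integral on the right side of (\ref{contour}) is positive by (\ref{left}), and $\phi(z(x))>\phi(x+1)$ for $x>0$ by (\ref{right}). Thus $\int_0^\infty\re\phi(F(s))ds>\int_0^\infty\phi(s+1)ds$. By (\ref{tail}), (\ref{A}) and Lemma \ref{k}(i), this gives
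$$
A_X(q)-P\{|Z|\le1\}>\lambda\int_0^\infty[\re k(F(s))-k(s+1)]ds\ge0.
$$

\noindent(ii) Suppose $z_0\le\frac13$. Take $\phi=h$. Since $h$ increases on $(0,\frac13]$, the first integral on the right side of (\ref{contour}) is again positive. By (\ref{right}), there is $x_0\in[0,\frac13]$ with $z(x_0)=\frac13$. By (\ref{slope}) and (\ref{right}),
$$
\tfrac13\le z(x_0+u)\le\min\left\{\tfrac13+2u,\ \tfrac43+u\right\},\qquad u\ge0.
$$
Since $h$ decreases on $[\frac13,\infty)$, we obtain from (\ref{tail}) that
\begin{align*}
A_X(q)&\ge\int_0^1h\left(\tfrac13+2u\right)du+\int_1^\infty h\left(\tfrac43+u\right)du\\
&=\frac12\int_{1/3}^\infty h(u)du+\frac12\int_{7/3}^\infty h(u)du\\
&=\Phi(\sqrt3)+\Phi(\sqrt{3/7})-1\\
&>\Phi(1.7)+\Phi(0.65)-1>0.697>P\{|Z|\le1\}.
\end{align*}
This proves the theorem.\hfill$\Box$

\subsection{Symmetric jumps}

In the symmetric case the inequality also holds at all smaller radii.

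\begin{thm}\label{sym}
Let $X\in\mathcal{L}$ and suppose that $\nu$ is symmetric and nonzero. Then $A_X(q,c)>P\{|Z|\le c\}$ for all $q>0$ and $0<c\le1$.
\end{thm}

\noindent Proof.\ \ Now $W$ is real and $s\le F(s)<s+1$, so the integrand in (\ref{A}) is positive. We have $h_c(u)/h_c(1)=u^{-3/2}e^{c^2(1-1/u)/2}$. Since $c\le1$ and $1-1/u\le\ln u$,
\begin{equation}\label{hup}
h_c(u)\le\frac{h_c(1)}{u},\qquad u\ge1.
\end{equation}
Also $h_c(\frac4{25})/h_c(1)\ge\frac{125}8e^{-21/8}>1$. By the unimodality of $h_c$,
\begin{equation}\label{hlow}
h_c(u)>h_c(u')\quad\text{whenever }\tfrac4{25}\le u<u'\text{ and }u'\ge1.
\end{equation}

\noindent(i) Suppose $F(s)\ge\frac4{25}$ for all $s>0$. Then $h_c(F(s))>h_c(s+1)$ by (\ref{hlow}), and the assertion follows from (\ref{tail}) and (\ref{A}).

\medskip
\noindent(ii) Otherwise, let $s_0$ be the largest solution of $F(s)=\frac4{25}$. Then $0<s_0\le\frac4{25}$. Set
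$$
\delta=1-W(s_0)=\tfrac{21}{25}+s_0,\qquad a=\sqrt{s_0\delta},\qquad G(s)=s+1-\frac{a^2}{s}.
$$
We have $s_0<a\le\sqrt{s_0}\le\frac25$, the function $G$ is increasing, and $G(a)=1$. By Lemma \ref{disc}, $\frac4{25}\le F(s)\le G(s)$ for $s\ge s_0$. Hence (\ref{A}) and (\ref{hlow}) give
\begin{equation}\label{s1}
A_X(q,c)\ge(a-s_0)h_c(1)+\int_a^\infty h_c(G(s))ds.
\end{equation}
Since $G'(s)=1+a^2/s^2$, it follows from (\ref{tail}), (\ref{hup}) and the substitution $s=a/u$ that
\begin{align}
\int_a^\infty h_c(G(s))ds&=P\{|Z|\le c\}-\int_a^\infty h_c(G(s))\frac{a^2}{s^2}ds\nonumber\\
&\ge P\{|Z|\le c\}-ah_c(1)\int_0^1\frac{u\,du}{u+a(1-u^2)}\nonumber\\
&=P\{|Z|\le c\}-ah_c(1)(1-aM),\label{s2}
\end{align}
where $M=\int_0^1(a+\frac{u}{1-u^2})^{-1}du$. By (\ref{s1}) and (\ref{s2}),
$$
A_X(q,c)-P\{|Z|\le c\}\ge h_c(1)s_0(\delta M-1).
$$

It remains to show that $\delta M>1$. The Cauchy--Schwarz inequality gives
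$$
\frac14\le M\int_0^1(1-u)^2\left(a+\frac{u}{1-u^2}\right)du=M\left(\frac a3+\frac32-2\ln2\right).
$$
We have $6-8\ln2<0.46$, and $\frac43r-r^2\le\frac{28}{75}<0.38$ for $0\le r\le\frac25$. Therefore
$$
\frac1M<\frac43\sqrt{s_0}+0.46<s_0+0.84=\delta,
$$
as required.\hfill$\Box$

\section{Distributions with a large Gaussian part}

If the Gaussian part is large enough, the jumps may be arbitrary and the comparison in (\ref{A}) holds pointwise.

\begin{thm}\label{gauss}
Let $X\in\mathcal{L}$ satisfy $\nu\ne0$ and $\sigma_0^2\ge\sigma^2/2$. Then $A_X(q)>P\{|Z|\le1\}$ for every $q>0$.
\end{thm}

\noindent Proof.\ \ Fix $s>0$. It suffices to show that $\re h(F(s))>h(s+1)$. Applying Lemma \ref{disc} to the probability measure $2\rho-\delta_0$, we see that $W(s)$ lies in the closed disc with diameter $[\frac13,1]$. So does $F(s)/(s+1)$, which is a convex combination of $1$ and $W(s)$. Hence $\eta:=(s+1)/F(s)$ satisfies $|\eta-2|\le1$, and $\eta\ne1$ because $\nu\ne0$. Write $\eta=re^{i\alpha}$ and $x=\re\eta$. Then $1<x\le3$, $r^2\le4x-3\le9$ and $|\alpha|\le\frac\pi6$. We have
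$$
\frac{h(F(s))}{h(s+1)}=\eta^{3/2}\exp\left\{-\frac{\eta-1}{2(s+1)}\right\}.
$$
The modulus of this number is at least $r^{3/2}e^{-(x-1)/2}$. Its argument is $\frac{3\alpha}2-\frac{r\sin\alpha}{2(s+1)}$, which lies between $0$ and $\frac{3\alpha}2$. Thus
$$
e^{(x-1)/2}\,\frac{\re h(F(s))}{h(s+1)}\ge r^{3/2}\cos\frac{3\alpha}2=(2x-r)\sqrt{\frac{r+x}2}.
$$
For fixed $x$, the right side is decreasing in $r$. Write $\sqrt{4x-3}=1+u$, so that $0<u\le2$, $r\le1+u$ and $x=1+\frac u2+\frac{u^2}4$. The logarithm of the right side is then at least
$$
\ln\left(1+\frac{u^2}2\right)+\frac12\ln\left(1+\frac u2\right)+\frac12\ln\left(1+\frac u4\right)\ge\frac{\ln3}4(u^2+u)>\frac{x-1}2.
$$
Here we bounded the first term, which is concave in $u^2\in[0,4]$, and the other two, which are concave in $u\in[0,2]$, by their chords. The theorem follows.\hfill$\Box$

\section{Poisson distribution and nearly symmetric Poisson distribution}

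\subsection{Poisson distribution}

The radius in Theorem \ref{one} cannot be reduced.

\begin{pro}\label{radius}
Let $N$ be a Poisson process of rate $1$ and fix $c>0$. As $q\downarrow0$,
$$
A_N(q,c)=P\{|Z|\le c\}-\frac{c\,\Phi'(c)}{36}(1-c^2)(6-c^2)\,q\ln\frac1q+O(q).
$$
In particular, if $0<c<1$, then $A_N(q,c)<P\{|Z|\le c\}$ for all sufficiently small $q$.
\end{pro}

\noindent Proof.\ \ After the normalization (\ref{norm}), $\rho$ is the point mass at $\sqrt{2q}$. Thus $W(s)=g(ix)$, where $x=\sqrt{2q/s}$.

For $s<2q$, we have $x>1$ and $|F(s)|\ge|\im g(ix)|\ge C/x$ by (\ref{gix}). Hence $|h_c(F(s))|\le C(q/s)^{3/4}$, and the integral of $\re h_c(F(s))-h_c(s+1)$ over $(0,2q)$ is $O(q)$.

For $s\ge2q$, we have $g(ix)=1-\frac{ix}3-\frac{x^2}{12}+O(x^3)$ and $\re g(ix)\ge\frac{11}{12}$. The first three derivatives of $h_c$ are bounded on $\{\re z\ge\frac{11}{12}\}$. By Taylor's formula, uniformly in $s\ge2q$,
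$$
\re h_c(F(s))-h_c(s+1)=-\frac{x^2}{36}\left[3h_c'(s+1)+2h_c''(s+1)\right]+O(x^3).
$$
The integral of the right side over $[2q,\infty)$ is $-\frac1{18}[3h_c'(1)+2h_c''(1)]\,q\ln\frac1q+O(q)$. Finally, $h_c(1)=c\,\Phi'(c)$, $h_c'(1)=\frac12(c^2-3)h_c(1)$ and $h_c''(1)=\frac14(c^4-10c^2+15)h_c(1)$, so that
$$
3h_c'(1)+2h_c''(1)=\frac{c\,\Phi'(c)}2(1-c^2)(6-c^2).
$$
The assertion now follows from (\ref{tail}) and (\ref{A}).\hfill$\Box$

\medskip
At $c=1$ the leading correction vanishes. The expansion therefore does not decide the sign of $A_N(q)-P\{|Z|\le1\}$ even for small $q$, whereas Theorem \ref{one} decides it for all $q$.

\subsection{Nearly symmetric Poisson distribution}

For $n\in\mathbb{N}$, set $b=\frac1{4n}$, and let $X^{(n)}$ be the difference of two independent Poisson processes of rates $\frac{1+b}2$ and $\frac{1-b}2$. In law, $X^{(n)}$ is the sum of a symmetric Poisson process and an independent Poisson process of rate $b$. It has $m=b$ and $\sigma=1$. The lower endpoint $bt-\sqrt t$ of the relevant interval attains its minimum $-n$ at $t=4n^2$. It therefore stays just above an integer for a long time, during which one atom is narrowly excluded. We show that this loss is not compensated at other times.

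Let $\lfloor x\rfloor$ be the integer part of $x$, and define
$$
\beta(x):=\lfloor x\rfloor-x+\frac12,\qquad\gamma:=\frac12\int_0^\infty\frac{\beta(x)}{\sqrt x}dx.
$$
The primitive $\beta_1(x)=\int_0^x\beta(u)du$ takes values in $[0,\frac18]$. Integration by parts shows that the improper integral converges and that $\gamma=\frac14\int_0^\infty\beta_1(x)x^{-3/2}dx>0$.

\begin{thm}\label{counter}
We have
$$
\lim_{n\to\infty}n^{3/2}\left[A_{X^{(n)}}\left(\frac1{4n^2}\right)-P\{|Z|\le1\}\right]=-\frac{2\gamma\,\Phi'(1)}{e}<0.
$$
In particular, $\inf\{A_X(q):X\in\mathcal{L},\,q>0\}<P\{|Z|\le1\}$.
\end{thm}

\noindent Proof.\ \ Write $q=\frac1{4n^2}$ and $P_t=P\{|X^{(n)}_t-bt|\le\sqrt t\}$.

\medskip
\noindent{\it Step 1:} We derive a form of Esseen's lattice expansion \cite{E} that is uniform in $n$. The characteristic function of $X^{(n)}_t-bt$ is $e^{-t\psi}$, where $\psi(\xi)=1-\cos\xi+ib(\xi-\sin\xi)$. Let $t\ge1$ and $u_\pm=\sqrt t+\beta(\sqrt t\pm bt)$. Summing the inversion formula over the integers from $-\lfloor\sqrt t-bt\rfloor$ to $\lfloor\sqrt t+bt\rfloor$, we get
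$$
P_t=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{e^{i\xi u_-}-e^{-i\xi u_+}}{2i\sin(\xi/2)}e^{-t\psi(\xi)}d\xi.
$$
For $|\xi|\le\pi$, we have $\re\psi(\xi)\ge2\xi^2/\pi^2$ and
$$
\left|\frac1{2\sin(\xi/2)}-\frac1\xi\right|\le C|\xi|,\qquad\left|e^{-t\psi(\xi)}-e^{-t\xi^2/2}\right|\le Ct(\xi^4+b|\xi|^3)e^{-2t\xi^2/\pi^2}.
$$
Hence we may replace $2\sin(\xi/2)$ by $\xi$, replace $\psi(\xi)$ by $\xi^2/2$, and extend the integral to $\mathbb{R}$, with total error $O(1/t+b/\sqrt t)$. The resulting integral is $\Phi(u_+/\sqrt t)-\Phi(-u_-/\sqrt t)$. Therefore
\begin{equation}\label{ess}
P_t-P\{|Z|\le1\}=\frac{\Phi'(1)}{\sqrt t}\left[\beta(\sqrt t+bt)+\beta(\sqrt t-bt)\right]+O\left(\frac1t+\frac b{\sqrt t}\right),
\end{equation}
with an absolute implied constant.

\medskip
\noindent{\it Step 2:} We integrate (\ref{ess}) against $e^{-qt}dt$ and put $t=r^2$. The range $t<1$ contributes $O(1)$, and $b/\sqrt q=\frac12$. Thus, as $n\to\infty$,
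\begin{equation}\label{T}
\frac{A_{X^{(n)}}(q)-P\{|Z|\le1\}}{q}=2\Phi'(1)(T_++T_-)+O(\ln n),
\end{equation}
where $T_\pm=\int_0^\infty e^{-qr^2}\beta(r\pm br^2)dr$.

In $T_+$, substitute $x=r+br^2$. Then $\beta(x)$ is integrated against $e^{-qr^2}/(1+2br)$, which decreases from $1$ to $0$. Since $\beta_1$ is bounded, $T_+=O(1)$.

In $T_-$, substitute $r=2n+2\sqrt n\,y$. Then $r-br^2=n-y^2$, and $\beta(n-y^2)=-\beta(y^2)$ for almost every $y$. The function $B(y)=\int_0^y\beta(u^2)du$ is odd and bounded, and $B(y)\to\gamma$ as $y\to\infty$. By integration by parts and dominated convergence,
\begin{align*}
-\frac{T_-}{2\sqrt n}&=\int_{-\sqrt n}^\infty e^{-(1+y/\sqrt n)^2}\beta(y^2)dy\\
&=B(\sqrt n)+\int_0^\infty2ue^{-u^2}B(\sqrt n(u-1))du\\
&\longrightarrow\gamma-\gamma(1-e^{-1})+\gamma e^{-1}=\frac{2\gamma}e.
\end{align*}
Inserting these two estimates in (\ref{T}) proves the theorem.\hfill$\Box$

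\section{Appendix}

\subsection{Proof of Lemma \ref{disc}}

The function $x-\frac{3\sin x}{2+\cos x}$ vanishes at $0$ and has derivative $(\frac{1-\cos x}{2+\cos x})^2$. This gives the classical Cusa--Huygens inequality $2x+x\cos x-3\sin x\ge0$ for $x\ge0$. Integrating it, we get
$$
f(x):=x^2+x\sin x+4\cos x-4\ge0,\qquad x\ge0.
$$
By (\ref{gix}),
$$
x^4\left(4-|3g(ix)-1|^2\right)=4x^4-\left(6-6\cos x-x^2\right)^2-36(x-\sin x)^2.
$$
The right side is even, vanishes at $0$ and has derivative $12xf(x)$. Hence $|g(ix)-\frac13|\le\frac23$ for all real $x$. Since a disc is convex, the first assertion holds for any probability measure $\rho$.

Next, for $x>0$,
$$
\frac{d}{dx}\,\frac{1-\re g(ix)}{x^2}=\frac{d}{dx}\,\frac{x^2-2+2\cos x}{x^4}=-\frac{2f(x)}{x^5}\le0.
$$
Thus $s(1-\re g(iy/\sqrt s))$ is nondecreasing in $s$ for every real $y$. Integration with respect to $\rho$ gives the second assertion.\hfill$\Box$

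\subsection{Proof of Lemma \ref{k}}

(i) By Lemma \ref{disc}, $1-W(s)$ lies in the closed disc with diameter $[0,\frac43]$. Hence
$$
\zeta:=\frac{F(s)+5}{s+6}=1-\frac{1-W(s)}{s+6}
$$
satisfies $|\zeta-\frac89|\le\frac19$. As $k(F(s))=k(s+1)\zeta^{-8}$, it suffices to prove that $\re\zeta^{-8}\ge1$ on this disc. By the minimum principle and conjugation, we need only consider $\zeta(t)=(8+e^{it})/9$ for $0\le t\le\pi$. Let $\alpha(t)=\arg\zeta(t)$. Then $\alpha(0)=0$, $\alpha(t)\ge0$ and
$$
\alpha'(t)=\frac{1+8\cos t}{65+16\cos t}\le\frac19.
$$
Thus $0\le t-9\alpha(t)\le\pi$, and
$$
\frac{d}{dt}\re\zeta(t)^{-8}=\frac89|\zeta(t)|^{-9}\sin(t-9\alpha(t))\ge0.
$$
Since $\zeta(0)=1$, assertion (i) follows.

\medskip
\noindent(ii) For $z>0$,
$$
\frac{h'(z)}{k'(z)}=\frac{(3z-1)(z+5)^9}{16\sqrt{2\pi}\,z^{7/2}}e^{-1/(2z)},
$$
which has the sign of $3z-1$. For $z>\frac13$, its logarithmic derivative is
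$$
\frac3{3z-1}+\frac9{z+5}-\frac7{2z}+\frac1{2z^2}=\frac{(z-1)^2(39z-5)}{2z^2(3z-1)(z+5)}.
$$
This is positive except at $z=1$, which proves (ii).\hfill$\Box$

\end{document}
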